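# Minimal Softness of Smooth Multicategory Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A soft classifier estimates the class probabilities, whereas a hard classifier only identifies the most probable class. The Multicategory Large-margin Unified Machine (MLUM) connects the two types, yet each of its differentiable members determines all $k-1$ free parameters of the probability vector. We ask how many of these parameters a convex, differentiable and Fisher consistent loss has to determine. The answer is a bin packing number: it is the least number of bins of capacity $P_{\max}$, the largest class probability, that can hold the other $k-1$ probabilities. The lower bound holds for any number of outputs and any prediction rule, and it is attained by a simple relative of the MLUM. For $k\ge4$, no single loss attains the bound at every distribution, but we construct one that is within a universal constant factor of it everywhere. The method also settles a problem of Roth on analog error-detecting codes.

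**Keywords:** bin packing; Fisher consistency; hard classification; large-margin; soft classification

## 1. Introduction

Many classifiers are obtained by minimizing a convex loss, and the choice of loss decides what is learned besides the label. In the terminology of Wahba (2002), logistic regression is soft, since its population solution determines the class conditional probabilities. The Support Vector Machine (SVM) is hard, since its solution records only which class is more likely. Liu et al. (2011) joined the two types in one family of binary losses, and Zhang and Liu (2013) extended this family to $k$ classes under the name MLUM. Their experiments suggest that probability estimation can be a burden when the probability functions are irregular.

Zhang and Liu (2013) proved that every differentiable MLUM loss is Fisher consistent, and they identified differentiability as the reason. They also proved that the minimizer of every such loss determines the entire probability vector. At the population level, therefore, the family stays completely soft until it reaches its nondifferentiable limit. With two classes there is only one parameter to learn. With $k$ classes, a classifier might learn any number of parameters from $0$ to $k-1$. How hard can a convex classifier be if it is to remain differentiable and Fisher consistent?

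Several lines of work are close to this question. Bartlett and Tewari (2007) related differentiability to probability estimation for binary losses. Agarwal and Agarwal (2015) and Ramaswamy and Agarwal (2016) studied the number of outputs of a consistent convex loss. In our setting, the argument of the latter paper forces one parameter fewer than the number of classes tied for the largest probability. This gives $k-1$ at the uniform distribution, and zero whenever the Bayes label is unique. Finocchiaro et al. (2021) gave a sharper criterion in terms of affine slices of the probability simplex, and Khurana et al. (2025) studied consistency of differentiable losses through their level sets. To our knowledge, the best possible slice through a general distribution has not been determined for multicategory classification.

In this paper we call the number of parameters determined by a loss its *softness*. Let $\beta(\mathbf P)$ be the least number of bins of capacity $P_{\max}$ that can hold the other $k-1$ entries of a positive probability vector $\mathbf P$. For convex, differentiable and Fisher consistent losses, we prove the following.

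- The smallest possible softness at $\mathbf P$ is exactly $\beta(\mathbf P)$. It is attained with the usual sum-to-zero constraint and argmax rule.
- For $k\ge4$, no loss attains this minimum at all $\mathbf P$ simultaneously.
- For each $k$, one loss has softness less than $32/P_{\max}$ at every $\mathbf P$. This is within a factor of $64$ of the minimum.

Section 2 defines softness and introduces a family of grouped losses. Section 3 contains the main results. Section 4 gives examples and two consequences in linear algebra, and Section 5 discusses the scope of the results. All proofs are in the appendix.

## 2. Methodology

We first recall the MLUM, then define softness, and then introduce the losses that will minimize it.

### 2.1 Background on Multicategory Classification

Let $k\ge2$, let $\Delta$ be the simplex of probability vectors on $\{1,\dots,k\}$, and let $\Delta^\circ$ consist of its positive vectors. We write $P(G)=\sum_{j\in G}P_j$. A loss is a real function $V(\mathbf f,y)$ of a label $y$ and an output $\mathbf f$ in a finite-dimensional Euclidean space. At an input with class conditional probability $\mathbf P$, the conditional $V$-loss is
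$$S(\mathbf f,\mathbf P)=\sum_{y=1}^kP_yV(\mathbf f,y).$$
A prediction rule assigns a label to each output. The loss is *Fisher consistent* under this rule if, for every $\mathbf P\in\Delta$, every minimizer of $S(\cdot,\mathbf P)$ is assigned a most probable label.

**Definition 1 (Regular loss).** A loss is regular if each $V(\cdot,y)$ is convex and differentiable, $S(\cdot,\mathbf P)$ attains its minimum for every $\mathbf P\in\Delta^\circ$, and $V$ is Fisher consistent under some prediction rule.

The MLUM uses outputs $\mathbf f\in\mathbb R^k$ with $\sum_jf_j=0$, the argmax rule, and the loss
$$V(\mathbf f,y)=\gamma\,\ell(f_y)+(1-\gamma)\sum_{j\ne y}\ell(-f_j),\qquad 0\le\gamma\le1. \tag{1}$$
Here $\ell(u)=1-u$ for $u<c/(1+c)$, and otherwise
$$\ell(u)=\frac1{1+c}\Big(\frac a{(1+c)u-c+a}\Big)^a,$$
with $a>0$ and $c\ge0$. The loss (1) is regular for finite $c$, and $\ell$ tends to the hinge loss as $c\to\infty$.

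### 2.2 A Measure of Softness

The information about the probabilities that is carried by a population solution $\mathbf f$ is described by its level set
$$\mathcal L(\mathbf f)=\{\mathbf Q\in\Delta:\ \mathbf f\text{ minimizes }S(\cdot,\mathbf Q)\}.$$
This set is convex. Its dimension counts the parameters that $\mathbf f$ leaves undetermined.

**Definition 2 (Softness).** The softness of $V$ at $\mathbf P\in\Delta^\circ$ is
$$r_V(\mathbf P)=k-1-\max\{\dim\mathcal L(\mathbf f):\ \mathbf f\text{ minimizes }S(\cdot,\mathbf P)\}.$$

The probability formula in Theorem 3 of Zhang and Liu (2013) shows that the MLUM has softness $k-1$ for all $a$, $\gamma$ and finite $c$. The same is true of logistic regression. At the other extreme, the multicategory SVM of Lee et al. (2004) has softness $0$ whenever the most probable class is unique.

For regular losses the choice of minimizer does not matter, by the following standard consequence of convexity. Let $J(\mathbf f)$ be the matrix with columns $\nabla V(\mathbf f,1),\dots,\nabla V(\mathbf f,k)$.

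**Lemma 1.** *Let $V$ be regular and $\mathbf P\in\Delta^\circ$. All minimizers $\mathbf f$ of $S(\cdot,\mathbf P)$ have the same matrix $J=J(\mathbf f)$. Moreover, $\mathcal L(\mathbf f)=\{\mathbf Q\in\Delta:J\mathbf Q=\mathbf 0\}$ and $r_V(\mathbf P)=\operatorname{rank}J$.*

Thus the solution supplies exactly $r_V(\mathbf P)$ independent linear equations for $\mathbf P$, in addition to $\sum_jP_j=1$.

### 2.3 Grouped Losses

Let $\psi$ be the Huberized hinge function, defined by
$$\psi(0)=0,\qquad \psi'(u)=\min\{1,\max\{u,0\}\}.$$
Given a partition $\mathcal G$ of the classes, put $\rho_{yj}=2$ if $y$ and $j$ are in the same group, and $\rho_{yj}=3$ otherwise. We define the *grouped loss*
$$V_{\mathcal G}(\mathbf f,y)=\sum_{j\ne y}\psi(f_j+\rho_{yj}),\qquad\text{subject to }\sum_{j=1}^kf_j=0, \tag{2}$$
and use it with the argmax rule.

The loss (2) has the form of (1) with $\gamma=0$, which goes back to Lee et al. (2004), and it keeps the linear piece of $\ell$. There are two changes: the tail reaches zero, and the margin depends on the pair of labels. Together they allow all labels in a group to have the same gradient, which lowers the rank in Lemma 1.

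## 3. Statistical Properties

Section 3.1 establishes consistency of the grouped losses. Section 3.2 determines the minimal softness at a given distribution, and Section 3.3 considers all distributions at once.

### 3.1 Fisher Consistency

Grouping might seem to put consistency at risk when the Bayes class shares a group with its competitors. The next theorem shows that every partition is safe.

**Theorem 2.** *For every partition $\mathcal G$, the loss (2) is regular. For all $\mathbf P\in\Delta$, all $\mathbf f$ and all $j\in\operatorname{argmax}_if_i$,*
$$P_{\max}-P_j\le S(\mathbf f,\mathbf P)-\inf_{\mathbf f'}S(\mathbf f',\mathbf P). \tag{3}$$
*If $\mathbf P\in\Delta^\circ$ and $P(G)\le P_{\max}$ for every $G\in\mathcal G$, then $r_{V_{\mathcal G}}(\mathbf P)\le|\mathcal G|-1$.*

Integrating (3) over the inputs bounds the excess misclassification risk by the excess $V$-risk, with constant one. Linear bounds for other smooth losses were obtained by Fan and Xiang (2019), Cao et al. (2025), and Mohri and Zhong (2026). The new feature of (2) is the last assertion of the theorem.

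Under the hypothesis of that assertion, a most probable class, say class $1$, is alone in its group. A minimizer is then
$$f_j^*=\frac{1-P_1}{1-P(G)}-3\quad(j\in G\ne\{1\}),\qquad f_1^*=-\sum_{j\ne1}f_j^*. \tag{4}$$
It depends only on the group totals. On a region of inputs where the hypothesis holds, the probabilities within a group may jump or oscillate arbitrarily without affecting this population solution.

### 3.2 Unavoidable Probability Estimation

The best use of Theorem 2 is to choose as few groups as possible.

**Definition 3 (Packing number).** For $\mathbf P\in\Delta^\circ$, remove one most probable class. The packing number $\beta(\mathbf P)$ is the least number of groups, each of probability at most $P_{\max}$, into which the remaining classes can be partitioned.

A general loss has much more freedom than (2). Its equations $J\mathbf Q=\mathbf 0$ can have arbitrary real coefficients, and each class can appear in all of them. Our main result is that this freedom never saves a parameter.

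**Theorem 3.** *For every $k\ge2$ and every $\mathbf P\in\Delta^\circ$,*
$$\min_{V\ \mathrm{regular}}r_V(\mathbf P)=\beta(\mathbf P).$$
*The minimum is attained by a grouped loss.*

The lower bound follows from a statement about slices of the simplex.

**Lemma 4.** *Let $\mathbf P\in\Delta^\circ$ and let $J$ be a real matrix with $J\mathbf P=\mathbf 0$. Suppose that class $1$ is most probable under every $\mathbf Q\in\Delta$ with $J\mathbf Q=\mathbf 0$. Then $\operatorname{rank}J\ge\beta(\mathbf P)$.*

To prove it we must extract a packing from an arbitrary matrix. We weight the columns by $\mathbf P$ and partition them so as to maximize the determinant of the group sums. This criterion was introduced for clustering by Kong (2021). We show that each of the resulting groups fits in a bin.

The packing number satisfies
$$\max\Big\{1,\frac1{P_{\max}}-1\Big\}\le\beta(\mathbf P)<\frac2{P_{\max}}. \tag{5}$$
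The lower bound compares total mass with total capacity. The upper bound holds because any two groups in an optimal packing have combined probability above $P_{\max}$. Hence the order of the minimal softness is set by the largest probability, whatever the number of classes.

*Remark 1.* Both convexity and differentiability are needed in Theorem 3. The SVM of Lee et al. (2004) shows this for differentiability. For convexity, take $V(\mathbf f,y)=1-\pi_y(\mathbf f)$, where $\pi$ is a smooth map into $\Delta$ whose image contains every vertex. This loss is Fisher consistent, and has softness $0$ when the Bayes label is unique.

*Remark 2.* Finocchiaro et al. (2021) bound the number of outputs of a convex loss by the least codimension of a slice through $\mathbf P$ on which one prediction stays optimal. For the $0$–$1$ loss, Lemma 4 and Theorem 2 show that this codimension is $\beta(\mathbf P)$ at every $\mathbf P\in\Delta^\circ$.

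### 3.3 Adaptation to Unknown Probabilities

The optimal partition depends on $\mathbf P$, which is unknown and varies with the input. One would prefer a single loss that is as hard as possible everywhere. With four or more classes there is none.

**Theorem 5.** *If $k\ge4$, then every regular loss $V$ has $r_V(\mathbf P)>\beta(\mathbf P)$ for some $\mathbf P\in\Delta^\circ$.*

The cost of not knowing $\mathbf P$ is, however, at most a constant factor.

**Theorem 6.** *For every $k\ge2$ there is a regular loss $V$ with fewer than $12k$ outputs such that*
$$r_V(\mathbf P)<\frac{32}{P_{\max}}\le64\,\beta(\mathbf P)\qquad\text{for all }\mathbf P\in\Delta^\circ.$$

The construction places the labels on a line and estimates quantiles on successively finer grids. Quantiles were used by Agarwal and Agarwal (2015) to obtain low-dimensional losses under low-noise assumptions. Here no such assumption is available, so the loss must select the grid itself. Two close quantiles reveal a class of large probability, and a convex penalty then switches off the finer grids.

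*Remark 3.* The loss of Theorem 6 is also calibrated, meaning that under a suitable prediction rule all sufficiently accurate approximate minimizers predict a Bayes label. Theorem 2 of Khurana et al. (2025) gives this conclusion for a convex differentiable loss under two conditions: each $V(\cdot,y)$ has a nonempty compact set of minimizers, and all distributions in a level set have the same set of Bayes labels. Both are verified in Appendix E.

## 4. Examples and Further Consequences

### 4.1 Examples

**Example 1.** We have $\beta(\mathbf P)=1$ exactly when $P_{\max}\ge1/2$, which is the dominating class condition familiar from multicategory SVMs. For $k\ge3$, we have $\beta(\mathbf P)=k-1$ exactly when the two smallest probabilities sum to more than the largest. These are precisely the distributions that every regular loss must determine completely.

**Example 2.** The vectors $(10,5,5,4,3,2,1)/30$ and $(10,6,6,5,1,1,1)/30$ have the same Bayes error, but their minimal softness is $2$ and $3$, respectively. The MLUM has softness $6$ at both.

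More generally, let $n_2,\dots,n_k\le N$ be positive integers with sum $2N$, and put $\mathbf P=(N,n_2,\dots,n_k)/(3N)$. Some regular loss has softness two at $\mathbf P$ if and only if the integers can be split into two sets of equal sum. Deciding this is NP-complete (Karp, 1972).

**Example 3.** If $\mathbf P$ is uniformly distributed on $\Delta$, then $kP_{\max}/\log k\to1$ in probability as $k\to\infty$. The loss of Theorem 6 then determines on the order of $k/\log k$ parameters, a vanishing fraction of the total. By (5), no regular loss improves on this order.

### 4.2 Stochastic Matrices and Analog Codes

The argument behind Lemma 4 has two consequences outside classification.

**Proposition 7.** *(a) The diagonal entries of a stochastic matrix of rank $r$ can be partitioned into $r$ groups, each with sum at most one.*

*(b) Let $1\le r<n$. Every subspace of $\mathbb R^n$ of codimension $r$ contains a nonzero vector whose largest absolute entry is at least $\lceil n/r\rceil-1$ times its second largest.*

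Part (a) strengthens the inequality between the trace and the rank of a stochastic matrix. The ratio in (b) determines the single-error detection threshold of an analog code. Roth (2020) constructed subspaces in which it never exceeds $\lceil n/r\rceil-1$, and his Problem 1 asks for which parameters this is optimal. Jiang et al. (2026) proved the lower bound $n/r-1$ by a trace argument, which settles the case where $r$ divides $n$. Part (b) shows that Roth's construction is optimal for all parameters.

## 5. Discussion

Differentiability gives the MLUM its Fisher consistency, and any convex loss with both properties must estimate some probabilities. We have determined how many. The full vector is needed only when the two smallest probabilities together exceed the largest. In general the number is $\beta(\mathbf P)$, and one loss achieves its order at all distributions.

These results concern population solutions. They do not compare finite-sample errors, which also depend on the function space and the penalty. The grouped loss is simple to implement, and a class taxonomy is a natural source of partitions. The loss of Theorem 6 is an existence result: it has very unequal weights, it does not use the argmax rule, and its constant has not been optimized. We do not know whether the same guarantee is possible with $k$ sum-to-zero outputs and the argmax rule.

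## Appendix A. Proof of Lemma 1

By convexity and differentiability, $\mathbf f$ minimizes $S(\cdot,\mathbf Q)$ if and only if $J(\mathbf f)\mathbf Q=\mathbf 0$. If $\mathbf f$ minimizes $S(\cdot,\mathbf P)$, the kernel of $J(\mathbf f)$ contains the positive vector $\mathbf P$. Its intersection with $\Delta$ therefore has dimension $k-1-\operatorname{rank}J(\mathbf f)$.

Let $\mathbf f'$ be another minimizer. The numbers
$$V(\mathbf f',y)-V(\mathbf f,y)-\nabla V(\mathbf f,y)^T(\mathbf f'-\mathbf f)$$
are nonnegative and have $\mathbf P$-average zero, so they all vanish. Thus the tangent plane of $V(\cdot,y)$ at $\mathbf f$ also supports it at $\mathbf f'$. Differentiability gives $\nabla V(\mathbf f',y)=\nabla V(\mathbf f,y)$. ∎

## Appendix B. Proof of Theorem 2

Write $S(\mathbf f,\mathbf P)=\sum_jS_j(f_j)$, where $S_j(u)=\sum_{y\ne j}P_y\psi(u+\rho_{yj})$. Then
$$0\le S_j'(u)\le1-P_j\ \text{ for all }u,\qquad S_j'(u)=1-P_j\ \text{ for }u\ge-1. \tag{6}$$
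Let $j\in\operatorname{argmax}_lf_l$, so that $f_j\ge0$, and suppose $P_j<P_i=P_{\max}$. Decrease $f_j$ by one and increase $f_i$ by one. This preserves the constraint, and by (6) it lowers $S$ by at least $(1-P_j)-(1-P_i)$. This proves (3), and hence Fisher consistency.

The loss is convex and differentiable. On the sum-to-zero subspace, $\max_jf_j\to\infty$ as $\|\mathbf f\|\to\infty$. For $\mathbf P\in\Delta^\circ$ this forces $S\to\infty$, so the minimum is attained and the loss is regular.

Now let $\mathbf P\in\Delta^\circ$ satisfy $P(G)\le P_1=P_{\max}$ for all $G\in\mathcal G$, so that $\{1\}\in\mathcal G$. Let $\mathbf f^*$ be given by (4). For $j\in G\ne\{1\}$, put $u=(1-P_1)/(1-P(G))\in(0,1]$. Then
$$S_j'(f_j^*)=(P(G)-P_j)\,\psi'(u-1)+(1-P(G))\,\psi'(u)=1-P_1.$$
Since $f_1^*>0$, (6) also gives $S_1'(f_1^*)=1-P_1$. All partial derivatives agree, so $\mathbf f^*$ is a constrained minimizer. The same computation applies to every $\mathbf Q\in\Delta$ with the same group totals as $\mathbf P$. These vectors form a set of dimension $k-|\mathcal G|$, and therefore $r_{V_{\mathcal G}}(\mathbf P)\le|\mathcal G|-1$. ∎

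## Appendix C. Proofs of Lemma 4 and Theorem 3

The inequality in the next lemma is the local optimality condition for determinant maximization clustering (Kong, 2021, Theorem 2.2). We prove the version that we need.

**Lemma 8.** *Let $(\mathbf v_j)$ be a finite family spanning $\mathbb R^r$, $r\ge1$, in which no nonempty subfamily sums to zero. There is a partition $G_1,\dots,G_r$ of the indices such that the sums $\mathbf w_i=\sum_{j\in G_i}\mathbf v_j$ form a basis, and the coordinates in $\mathbf v_j=\sum_l\alpha_{lj}\mathbf w_l$ satisfy, for every $i$,*
$$\alpha_{lj}\le\alpha_{ij}\quad(j\in G_i,\ 1\le l\le r),\qquad\sum_{j\in G_i}\alpha_{ij}=1. \tag{7}$$

*Proof.* We first find a partition with $\det(\mathbf w_1,\dots,\mathbf w_r)\ne0$. Start with $r$ independent vectors as singleton groups, and insert the others one at a time. Inserting $\mathbf v=\sum_l\alpha_l\mathbf w_l$ into group $l$ multiplies the determinant by $1+\alpha_l$. These factors all vanish only if $\mathbf v+\sum_l\mathbf w_l=\mathbf 0$, which is excluded.

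Now choose an assignment to $r$ groups that maximizes the absolute determinant. Moving $j$ from $G_i$ to $G_l$ is a rank-one update, which multiplies the determinant by $1+\alpha_{lj}-\alpha_{ij}$. Maximality gives the inequality in (7). The equality is the $i$th coordinate of $\sum_{j\in G_i}\mathbf v_j=\mathbf w_i$. ∎

*Proof of Lemma 4.* By scaling, the hypothesis says that
$$\mathbf Q\ge\mathbf 0,\quad J\mathbf Q=\mathbf 0\quad\Longrightarrow\quad Q_j\le Q_1\ \text{ for all }j. \tag{8}$$
In particular $P_1=P_{\max}$. Let $r=\operatorname{rank}J$, and for $j\ge2$ let $\mathbf v_j$ be $P_j$ times the $j$th column of $J$. Since $J\mathbf P=\mathbf 0$ and $\mathbf P$ is positive, these vectors span the column space.

No nonempty subfamily sums to zero. Otherwise, keeping the corresponding entries of $\mathbf P$ and setting the rest to zero would contradict (8). Hence $r\ge1$, and Lemma 8 gives a partition $G_1,\dots,G_r$ of $\{2,\dots,k\}$.

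Fix $j\in G_i$ and put $\alpha=\max\{\alpha_{ij},0\}$. Define
$$Q_1=\alpha P_1,\qquad Q_y=(\alpha-\alpha_{lj})P_y+P_j\,I(y=j)\quad\text{for }y\in G_l.$$
By (7), $\mathbf Q\ge\mathbf 0$ and $Q_j\ge P_j$. Moreover,
$$J\mathbf Q=\alpha J\mathbf P-\sum_l\alpha_{lj}\mathbf w_l+\mathbf v_j=\mathbf 0.$$
Now (8) gives $0<P_j\le\alpha P_1$. Thus $\alpha=\alpha_{ij}$ and $P_j\le\alpha_{ij}P_1$. Summing over $j\in G_i$ and using (7), we obtain $P(G_i)\le P_1$. The partition is a packing into $r$ bins, so $\beta(\mathbf P)\le r$. ∎

*Proof of Theorem 3.* Let $V$ be regular and let $\mathbf f$ minimize $S(\cdot,\mathbf P)$. Number the classes so that $\mathbf f$ predicts class $1$. By Fisher consistency, class $1$ is most probable throughout $\mathcal L(\mathbf f)$. Lemmas 1 and 4 give $r_V(\mathbf P)\ge\beta(\mathbf P)$.

Conversely, let $\mathcal G$ consist of the groups of an optimal packing together with the removed class as a singleton. Theorem 2 gives $r_{V_{\mathcal G}}(\mathbf P)\le\beta(\mathbf P)$. ∎

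## Appendix D. Proof of Theorem 5

Suppose that $V$ is regular and $r_V=\beta$ on $\Delta^\circ$. We represent distributions, up to scale, as $(1,\mathbf x)$ with $\mathbf x=(x_2,\dots,x_k)$. The function
$$H(\mathbf x)=\min_{\mathbf f}\Big\{V(\mathbf f,1)+\sum_{j\ge2}x_jV(\mathbf f,j)\Big\}$$
is finite and concave on the positive orthant, and hence continuous there.

Let $\mathbf b$ have $b_2=b_3=b_4=1/2$ and $b_j=3/4$ for $j>4$. Write $\{i,j,l\}=\{2,3,4\}$, and obtain $\mathbf x$ from $\mathbf b$ by adding $\varepsilon\in(0,1/4)$ to coordinate $l$. Both $(1,\mathbf b)$ and $(1,\mathbf x)$ have packing number $k-2$.

Take a minimizer at $(1,\mathbf x)$. Its matrix $J$ has rank $k-2$, so $\{\mathbf x':J(1,\mathbf x')=\mathbf 0\}$ is a line through $\mathbf x$. By Fisher consistency, the nonnegative part of this line lies in $[0,1]^{k-1}$. It is therefore a segment $[\mathbf u,\mathbf v]$, with $\mathbf x=\lambda\mathbf u+(1-\lambda)\mathbf v$ and $0<\lambda<1$.

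Each endpoint has a zero coordinate, say $u_p=0$ and $v_q=0$. Since $\mathbf x$ is positive, $p\ne q$, and
$$x_p+x_q=(1-\lambda)v_p+\lambda u_q\le1.$$
The only two coordinates of $\mathbf x$ with sum at most one are $i$ and $j$, and their sum equals one. Hence $\{p,q\}=\{i,j\}$ and $v_p=u_q=1$. The line thus has a direction $\mathbf h$ with $h_i=1$, $h_j=-1$ and $\|\mathbf h\|_\infty\le1$. The positive vectors $\mathbf x\pm\mathbf h/4$ share a minimizer with $\mathbf x$, so
$$2H(\mathbf x)=H(\mathbf x+\mathbf h/4)+H(\mathbf x-\mathbf h/4). \tag{9}$$

Let $\varepsilon\to0$ along a sequence on which $\mathbf h$ converges. Then (9) holds at $\mathbf b$ for some direction $\mathbf h^{(l)}$ with $h^{(l)}_i=-h^{(l)}_j=1$. Since $S$ is linear in the probabilities, any minimizer at $\mathbf b$ must also be a minimizer at both points $\mathbf b\pm\mathbf h^{(l)}/4$. The kernel of its matrix $J$ therefore contains $(1,\mathbf b)$ and $(0,\mathbf h^{(l)})$ for $l=2,3,4$.

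The three directions cannot all be proportional, since that would give $h_2=-h_3=h_4=-h_2\ne0$. So the kernel has dimension at least three, and the softness at $(1,\mathbf b)$ is at most $k-3$. This contradicts Theorem 3. ∎

## Appendix E. Proof of Theorem 6

**Step 1: the loss.** Let $m$ be the least integer with $2^m\ge3k$. The outputs are $t_{s,i}$, for *stages* $s=1,\dots,m$ and $i=1,\dots,2^s$. There are $2^{m+1}-2<12k$ of them. The *gaps* of stage $s$ are the linear functions $t_{s,i+1}-t_{s,i}$. Let $\mathcal D_s$ be the set of all gaps of stages before $s$. Put
$$a_{s,i}=\frac{i-1/2}{2^s},\qquad K=50(m+1)(k+1),\qquad\varepsilon=\frac1{80K4^m},$$
$$\delta_s=0.28+\frac s{50(m+1)}\quad(1\le s\le m+1).$$
Then $0.28<\delta_s\le0.3$ and $K(\delta_{s+1}-\delta_s)=k+1$. Define
$$V(\mathbf t,y)=\sum_{s=1}^m\varepsilon^s\sum_{i=1}^{2^s}\Big\{\psi(t_{s,i}-y+1)-a_{s,i}t_{s,i}+\sum_{D\in\mathcal D_s}\psi\big(t_{s,i}+1-K[D(\mathbf t)-\delta_s]\big)\Big\}. \tag{10}$$
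Each $V(\cdot,y)$ is convex and differentiable. It tends to infinity with $\|\mathbf t\|$, because $0<a_{s,i}<1$ and $\psi\ge0$. Thus $S(\cdot,\mathbf Q)$ has a nonempty compact set of minimizers for every $\mathbf Q\in\Delta$.

**Step 2: the stationarity equations.** Differentiating (10) gives
$$\varepsilon^{-s}\,\frac{\partial V(\mathbf t,y)}{\partial t_{s,i}}=\psi'(t_{s,i}-y+1)+B_{s,i}-z_{s,i}, \tag{11}$$
where
$$B_{s,i}=\sum_{D\in\mathcal D_s}\psi'\big(t_{s,i}+1-K[D(\mathbf t)-\delta_s]\big)\ge0,$$
and $a_{s,i}-z_{s,i}$ collects the contributions of later stages. Both $B_{s,i}$ and $z_{s,i}$ are functions of $\mathbf t$ alone. Each output occurs in at most two gaps, so
$$|z_{s,i}-a_{s,i}|\le2K\sum_{s'=s+1}^m\varepsilon^{s'-s}2^{s'}\le\varepsilon K2^{m+2}=2^{-m}/20.$$
Consequently $0<z_{s,1}<\dots<z_{s,2^s}<1$. Consecutive values differ by between $0.9\cdot2^{-s}$ and $1.1\cdot2^{-s}$. The first and last are within $0.55\cdot2^{-s}$ of $0$ and $1$, respectively.

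Let $\mathbf t$ minimize $S(\cdot,\mathbf Q)$, where $\mathbf Q\in\Delta$, and put $F(u)=\sum_yQ_y\psi'(u-y+1)$. This is the distribution function obtained by spreading the mass $Q_y$ uniformly over $[y-1,y]$. Averaging (11) gives
$$F(t_{s,i})+B_{s,i}=z_{s,i}. \tag{12}$$
In particular, $t_{s,i}<k$ and $B_{s,i}<1$ for all $s$ and $i$.

**Step 3: the early stages estimate quantiles.** Call stage $s$ *free* if $D(\mathbf t)\ge\delta_{s+1}$ for every $D\in\mathcal D_s$. Stage $1$ is free, and every stage before a free stage is free. Let $\sigma$ be the last free stage. It depends only on $\mathbf t$.

In a free stage, every argument of $\psi'$ in $B_{s,i}$ is less than $k+1-K(\delta_{s+1}-\delta_s)=0$. Hence $F(t_{s,i})=z_{s,i}$. This has two consequences for a free stage $s$.

(i) Every gap of stage $s$ is at least $0.9\cdot2^{-s}/Q_{\max}$, because $F$ is nondecreasing and $Q_{\max}$-Lipschitz.

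(ii) If $Q_y\ge3\cdot2^{-s}$, the interval $(F(y-1),F(y))$ contains two consecutive values $z_{s,i}$ and $z_{s,i+1}$. The corresponding outputs lie in $(y-1,y)$, and their gap is at most $1.1\cdot2^{-s}/Q_y$.

We claim that
$$3\le2^\sigma Q_{\max}<8. \tag{13}$$
If $\sigma=m$, the lower bound follows from $Q_{\max}\ge1/k$. Otherwise stage $\sigma+1$ is not free, so some stage $s\le\sigma$ has a gap smaller than $0.3$. By (i), $Q_{\max}\ge3\cdot2^{-s}\ge3\cdot2^{-\sigma}$.

For the upper bound, suppose that $2^\sigma Q_{\max}\ge8$. Then $\sigma\ge3$, and by (ii) stage $\sigma-1$ has a gap of at most $1.1/4<0.28$. This is impossible, because stage $\sigma$ is free.

**Step 4: Fisher consistency.** Call $y$ a *candidate* if $(y-1,y)$ contains two consecutive outputs $t_{\sigma,i}$ and $t_{\sigma,i+1}$. For a candidate,
$$Q_y=\frac{z_{\sigma,i+1}-z_{\sigma,i}}{t_{\sigma,i+1}-t_{\sigma,i}}.$$
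The candidates and these ratios depend only on $\mathbf t$. By (ii) and (13), every most probable class is a candidate. Thus $\mathbf t$ determines the whole set of Bayes labels, and predicting a candidate with the largest ratio is Fisher consistent. Outputs that are never minimizers may be assigned any label. The loss is therefore regular.

**Step 5: the late stages contribute no rank.** Let $\sigma+2\le s\le m$. Since stage $\sigma+1$ is not free, some $D\in\mathcal D_{\sigma+1}\subset\mathcal D_s$ has $D(\mathbf t)<\delta_{\sigma+2}\le\delta_s$. If $t_{s,i}\ge0$, this gap alone makes $B_{s,i}\ge1$, contrary to (12). Hence $t_{s,i}<0$, and $\psi'(t_{s,i}-y+1)=0$ for every label $y$.

By (11), the corresponding row of $J(\mathbf t)$ is constant. Its $\mathbf Q$-average is zero, so the row vanishes. Using (13), we obtain
$$\operatorname{rank}J(\mathbf t)\le\sum_{s=1}^{\sigma+1}2^s<2^{\sigma+2}<\frac{32}{Q_{\max}}.$$
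Lemma 1 now gives the first inequality of the theorem. The second follows from (5), which implies $\beta(\mathbf P)\ge1/(2P_{\max})$. ∎

## Appendix F. Proof of Proposition 7

(a) Let $M$ be nonnegative with row sums one, and apply Lemma 8 to its nonzero columns $\mathbf v_j$. The sums $\mathbf w_l$ are nonnegative and add up to the all-ones vector $\mathbf 1$. For $j\in G_i$, (7) gives $\mathbf v_j\le\alpha_{ij}\mathbf 1$ entrywise. Therefore $\sum_{j\in G_i}M_{jj}\le\sum_{j\in G_i}\alpha_{ij}=1$. The indices of zero columns can be placed in any group.

(b) Write the subspace as the kernel of an $r\times n$ matrix of rank $r$ with columns $\mathbf v_j$. Choose a sign for each column and an assignment to $r$ groups so as to maximize the absolute determinant of the signed group sums. The maximum is positive by the insertion argument of Lemma 8, since $1+\alpha_l$ and $1-\alpha_l$ cannot both vanish. Changing the signs of coordinates does not affect the assertion. We may therefore assume that all chosen signs are positive, and use the notation of Lemma 8.

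Let $j\in G_i$. Reversing the sign of $\mathbf v_j$ multiplies the determinant by $1-2\alpha_{ij}$. Moving it to another group $G_l$, with either sign, multiplies the determinant by $1-\alpha_{ij}\pm\alpha_{lj}$. Maximality gives $|\alpha_{lj}|\le\alpha_{ij}$ for all $l$.

Some group $G_i$ has $N\ge\lceil n/r\rceil\ge2$ members. Since $\sum_{j\in G_i}\alpha_{ij}=1$, one of them has $\alpha_{ij}\le1/N$. The relation $\mathbf v_j-\sum_l\alpha_{lj}\mathbf w_l=\mathbf 0$ defines a vector in the kernel. Its $j$th entry is $1-\alpha_{ij}\ge(N-1)/N$, and all its other entries have absolute value at most $1/N$. ∎

## References

Agarwal A, Agarwal S. On consistent surrogate risk minimization and property elicitation. Conference on Learning Theory. 2015.

Bartlett PL, Tewari A. Sparseness vs estimating conditional probabilities: some asymptotic results. Journal of Machine Learning Research. 2007; 8:775–790.

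Cao Y, Bao H, Feng L, An B. Establishing linear surrogate regret bounds for convex smooth losses via convolutional Fenchel–Young losses. Advances in Neural Information Processing Systems. 2025.

Fan J, Xiang DH. Comparison theorems on large-margin learning. 2019. arXiv:1908.04470.

Finocchiaro J, Frongillo R, Waggoner B. Unifying lower bounds on prediction dimension of consistent convex surrogates. 2021. arXiv:2102.08218.

Jiang Z, Liu W, Huang Z, Bai B, Zhang G, Hou H. Tight lower bounds on the single-error detection threshold for analog error-correcting codes. 2026. arXiv:2605.08973.

Karp RM. Reducibility among combinatorial problems. In: Complexity of Computer Computations. Plenum; 1972. p. 85–103.

Khurana D, Thilagar A, Kimpara D, Frongillo R. Consistency conditions for differentiable surrogate losses. 2025. arXiv:2505.13760.

Kong Y. Information elicitation meets clustering. 2021. arXiv:2110.00952.

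Lee Y, Lin Y, Wahba G. Multicategory support vector machines: theory and application to the classification of microarray data and satellite radiance data. Journal of the American Statistical Association. 2004; 99(465):67–81.

Liu Y, Zhang HH, Wu Y. Hard or soft classification? Large-margin unified machines. Journal of the American Statistical Association. 2011; 106(493):166–177.

Mohri M, Zhong Y. Linear-core surrogates: smooth loss functions with linear rates for classification and structured prediction. 2026. arXiv:2604.27742.

Ramaswamy HG, Agarwal S. Convex calibration dimension for multiclass loss matrices. Journal of Machine Learning Research. 2016; 17(14):1–45.

Roth RM. Analog error-correcting codes. IEEE Transactions on Information Theory. 2020; 66(7):4075–4088.

Wahba G. Soft and hard classification by reproducing kernel Hilbert space methods. Proceedings of the National Academy of Sciences. 2002; 99:16524–16530.

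Zhang C, Liu Y. Multicategory large-margin unified machines. Journal of Machine Learning Research. 2013; 14:1349–1386.
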